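# THE ORDER OF TANGENT CALCULUS NEEDED TO RECOVER METRIC SUBREGULARITY OF SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Metric subregularity implies the calculus rules for Bouligand and Ursescu tangent sets of every order. We ask how many of these rules must hold before no weaker hypothesis is possible. Consider two subsets of $\mathbb R^n$, each a finite union of sets given by finitely many nonstrict polynomial inequalities of degree at most $d$, where $d\ge2$. We show that the rules up to order $(2n+1)^n(3d)^{\lfloor (n+4)^2/4\rfloor}$, at a single point, imply metric subregularity there. For $n\ge7$ we construct such a set and a half-space which satisfy all rules of order below $d^{\lfloor (n-5)^2/4\rfloor}$ at every common point, although subregularity fails. Thus, for fixed $n$ and large $d$, the required order is $d^{n^2/4+O(n)}$. The same two bounds govern how close to $1$ a Hölder exponent can be without forcing subregularity. For systems of polynomial inequalities in a fixed number $n\ge2$ of variables, the required order is only $\Theta(d^n)$.

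## 1 Introduction

Tangent sets are useful in optimization because those of a feasible set can be computed from the data that define it. The classical rules assume a regularity condition [1, Chapter 4]. Durea and Strugariu [8, Theorems 3.1 and 3.7] obtained first and second order rules, for tangent sets and for derivatives of set-valued maps, with metric subregularity as the qualification condition. Related second order results, including directional versions, appear in [10] and [16].

The argument of [8] works at every order, so one hypothesis yields an infinite list of rules. The first rule alone does not give the hypothesis back. Li [15] proved a converse for differentiable convex inequalities, but Bauschke, Borwein and Tseng [5] showed that there is none for general convex sets. The room for weakening the hypothesis of [8] can therefore be measured by the number of rules that can hold without it.

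For a given pair of semialgebraic sets which is not subregular, the curve selection lemma shows that some rule fails. This is the familiar testing of inequalities along arcs (compare [14]), and we do not claim it as new. Our subject is the least order $\kappa(n,d)$ which suffices for all pairs described in $\mathbb R^n$ by polynomials of degree at most $d$. The effective Łojasiewicz inequalities of Kollár [12] and of Kurdyka and Spodzieja [13] suggest the answer $d^{O(n)}$. The true order is much larger: for $n\ge7$ and $d\ge2$ we prove

$$d^{\lfloor (n-5)^2/4\rfloor}\ \le\ \kappa(n,d)\ \le\ (2n+1)^n(3d)^{\lfloor (n+4)^2/4\rfloor}. \tag{1.1}$$

We know of no earlier bound for this order. The closest general tools are effective quantifier elimination [3, Chapter 14] and the quantitative curve selection lemma of Basu and Roy [4]. Together they produce curves of degree $d^{O(n^2)}$, but they give neither the coefficient $1/4$ nor a lower bound.

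Several ingredients are borrowed. The perturbations and critical point counts follow [3] and [12], and the separate treatment of two degrees is in the spirit of [2]. Our example uses the usual chain of $d$-th powers [12, Example 1]. Reusing auxiliary variables is an idea known from lower bounds for quantifier elimination [7]. The descriptions of our sets contain no quantifiers, and their role is played by coordinates too small for the relevant tangent sets to detect.

Section 2 fixes the terminology and proves two algebraic lemmas. Section 3 contains the upper bound. Section 4 gives the example and applies it to the sum rule for derivatives. Section 5 treats systems of inequalities, and Section 6 says what remains open.

## 2 Preliminaries and tools

All norms are Euclidean, $a^+=\max\{a,0\}$, and $d\ge2$ is an integer. A *basic set of degree $d$* is the solution set of finitely many inequalities $g_i\le0$, where the $g_i$ are real polynomials of degree at most $d$. A *set of degree $d$* is a finite union of such sets. The numbers of pieces and of inequalities are unrestricted. Every closed semialgebraic set has this form for some $d$ [6, Section 2.7].

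**Definition 2.1** Let $\bar x\in A\subset\mathbb R^n$ and $x_1,\dots,x_{m-1}\in\mathbb R^n$. The Ursescu tangent set of order $m$ consists of the vectors $x_m$ for which the arc

$$\gamma(t)=\bar x+tx_1+\dots+t^mx_m \tag{2.1}$$

satisfies $\operatorname{dist}(\gamma(t),A)=o(t^m)$ as $t\downarrow0$. For the Bouligand set this is required along some sequence $t_j\downarrow0$.

A semialgebraic function of one variable has one-sided limits. Hence the two sets coincide for semialgebraic $A$, and we denote both by $T^m(A,\bar x,x_1,\dots,x_{m-1})$. In particular, the derivability assumptions of [8] are automatic here.

Let $D,E$ be closed semialgebraic sets, let $f$ be a polynomial map, and put

$$S=D\cap f^{-1}(E),\qquad r(x)=\operatorname{dist}(x,D)+\operatorname{dist}(f(x),E).$$

The data are *subregular with exponent $\theta>0$* at $\bar x\in S$ if, for some $\mu>0$,

$$\operatorname{dist}(x,S)\le\mu\, r(x)^\theta\quad\text{for all }x\text{ near }\bar x.$$

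For $\theta=1$ we simply say *subregular*. This is equivalent to the hypothesis of [8, Theorem 3.1], namely metric subregularity of $(x,y)\mapsto f(x)-y$ with respect to $D\times E$. To pass between the two forms, take nearest points in $D$ and $E$ and use that $f$ is locally Lipschitz. When $f$ is the identity we speak of the *pair* $(D,E)$.

**Definition 2.2** The *rule $(C_m)$* holds at $\bar x$ if, for every arc (2.1),

$$r(\gamma(t))=o(t^m)\quad\Longrightarrow\quad\operatorname{dist}(\gamma(t),S)=o(t^m).$$

By Taylor's formula, $(C_1)$ and $(C_2)$ are the conclusions of [8, Theorem 3.1]. For a pair, $(C_m)$ says that

$$T^m(D\cap E,\cdot)=T^m(D,\cdot)\cap T^m(E,\cdot)$$

at $\bar x$, for all $x_1,\dots,x_{m-1}$. Subregularity clearly implies every $(C_m)$.

An *obstruction of order $m$* is an analytic arc with $\gamma(0)=\bar x$ such that, for some $c>0$ and all small $t>0$,

$$r(\gamma(t))=O(t^{m+1}),\qquad \operatorname{dist}(\gamma(t),S)\ge ct^m .$$

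Its Taylor polynomial of degree $m$ is again an obstruction. Thus an obstruction of order $m$ excludes $(C_m)$, and it excludes subregularity with any exponent $\theta>m/(m+1)$.

We shall treat arcs as points over a larger field. Let $\mathbb F=\mathbb R(\rho)$, and let $\mathbb K$ be the field of germs, as $\rho\downarrow0$, of semialgebraic functions of $\rho$. It is the real closure of $\mathbb F$, and its elements are convergent Puiseux series. An element or vector is *infinitesimal* if it tends to $0$. Semialgebraic sets and functions extend to $\mathbb K$, usually under the same name. We use over $\mathbb K$ the transfer principle, dimension theory, Sard's theorem, and attainment of minima on closed bounded semialgebraic sets; see [3] or [6]. "Component" means semialgebraically connected component. Three elementary facts will also be needed.

**(F1)** For each $a>0$ in $\mathbb K$, the points of $\mathbb F^j$ with all coordinates in $(0,a)$ are Zariski dense in $\mathbb K^j$. Indeed, $(0,a)$ contains all large powers of $\rho$.

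**(F2)** If $z\in\mathbb K^j$ is infinitesimal, there is a positive integer $m\le[\mathbb F(z):\mathbb F]$ such that $z(t^m)$ is analytic and vanishes at $t=0$. Take for $m$ the least common denominator of the exponents in $z$. Multiplying $\rho^{1/m}$ by the $m$-th roots of unity gives $m$ distinct conjugates of $z$ over $\mathbb F$.

**(F3)** Let $R$ be a nonzero polynomial over $\mathbb K$. Divide it by a coefficient of largest absolute value and let $\rho\downarrow0$. This gives a nonzero real polynomial $\bar R$ with $\deg\bar R\le\deg R$. If $R(\xi)=0$ and $\xi$ has a finite limit, then $\bar R(\lim\xi)=0$.

Given a splitting $\mathbb R^n=\mathbb R^k\times\mathbb R^\ell$ and a closed set $A$, put

$$\delta(x,A)=\inf\{\|w\| : w\in\mathbb R^\ell,\ x+(0,w)\in A\},\qquad Y(A)=\{(x,s)\in\mathbb R^{n+1}:\delta(x,A)\le|s|\}.$$

**Lemma 2.3** *Let $A$ have degree $d$ and let $\ell\ge1$. There is a finite family of nonzero real polynomials in $(x,s)$, of degree at most $(3d)^{\ell+1}$, such that every segment joining $Y(A)$ to its complement contains a zero of one of them.*

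**Proof.** By taking the union of the families, we may assume that $A$ is basic. Write $b=(x,s)$. Then $b\in Y(A)$ exactly when a system $g_i(b,w)\le0$ of degree at most $d$ has a solution $w$. One of its members is $\|w\|^2-s^2\le0$. For $j\ge1$ and a set $I$ of indices, define

$$H_j=\sum_i(g_i^+)^2+j^{-2}\sum_{\nu=1}^\ell w_\nu^{2d+2},\qquad H_{I,j}=\sum_{i\in I}g_i^2+j^{-2}\sum_{\nu=1}^\ell w_\nu^{2d+2}.$$

Modulo the partial derivatives of $H_{I,j}$ in $w$, each $w_\nu^{2d+1}$ equals a polynomial in $(b,w)$ of smaller total degree. For $\alpha,\beta$ ranging over $\{0,\dots,2d\}^\ell$, repeated reduction gives

$$w^\alpha H_{I,j}\equiv\sum_\beta M^{I,j}_{\alpha\beta}(b)\,w^\beta,\qquad \deg M^{I,j}_{\alpha\beta}\le 2d+2+|\alpha|-|\beta| .$$

So every critical value of $H_{I,j}(b,\cdot)$ is an eigenvalue of $M^{I,j}(b)$, with eigenvector $(w^\alpha)_\alpha\neq0$.

Choose $\tau_j\in(1/j,2/j)$ which is not an eigenvalue of any $M^{I,j}(0)$. The polynomials

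$$Q_{I,j}(b)=\det(M^{I,j}(b)-\tau_j\mathrm{Id})$$

are nonzero. The terms $|\alpha|-|\beta|$ cancel in each product of the determinant, so their degree is at most $(2d+2)(2d+1)^\ell\le(3d)^{\ell+1}$. Normalize their coefficient vectors and pass to a subsequence along which $Q_{I,j}\to Q_I\ne0$ for every $I$.

Let $b\in Y(A)$ and $b'\notin Y(A)$. The function $\mu_j=\min_wH_j(\cdot,w)$ is continuous, and $\mu_j(b)=O(j^{-2})$. On the other hand,

$$\mu_j(b')\ge\min_w\sum_i g_i^+(b',w)^2>0,$$

because the last sum is coercive. For large $j$ there is therefore $b_j\in[b,b']$ with $\mu_j(b_j)=\tau_j$. At a corresponding minimizer $w$, the $C^1$ function $H_j$ has the same value and gradient as $H_{I,j}$, where $I=\{i:g_i(b_j,w)>0\}$. Thus $Q_{I,j}(b_j)=0$. Passing to a subsequence with $I$ constant and $b_j$ convergent gives a zero of $Q_I$ on $[b,b']$. $\square$

By transfer, the conclusion also holds for segments over $\mathbb K$.

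**Lemma 2.4** *Let $0\le a<V$ and $1\le d_0\le\Delta$. Let $\Phi:\mathbb K^V\to\mathbb K^a$ be a polynomial map of degree at most $d_0$, and let $Q_1,\dots,Q_L$ be nonzero polynomials of degree at most $\Delta$, all with coefficients in $\mathbb F$. Put $W=\{z: Q_j(z)\ne0\text{ for all }j\}$.*

*Let $\mathcal O\subset\mathbb K^V$ be an open semialgebraic set of infinitesimal points such that $\Phi(\mathcal O)\cap\mathbb F^a$ is Zariski dense in $\mathbb K^a$. (For $a=0$ this means $\mathcal O\neq\emptyset$.) Then some component of $W$ which meets $\mathcal O$ contains an infinitesimal point $z$ with*

$$[\mathbb F(z):\mathbb F]\le d_0^{\,a}\,(V\Delta)^{V-a}.$$

**Proof.** The critical values of $\Phi$ form a set of dimension less than $a$. So do the values $b$ for which $\Phi^{-1}(b)\setminus W$ has dimension at least $V-a$, since the complement of $W$ has dimension less than $V$. Choose $b\in\Phi(\mathcal O)\cap\mathbb F^a$ outside both sets. Then $Z=\Phi^{-1}(b)$ is a manifold of dimension $V-a$, and there is a point $z_1\in Z\cap\mathcal O\cap W$. After changing signs, $Q_j(z_1)>0$ for all $j$.

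By Sard's theorem and (F1), choose $\tau_j\in\mathbb F$ with $0<\tau_j<Q_j(z_1)$ such that, for every index set $J$, the vector $\tau_J$ is a regular value of $Q_J|_Z$. Put $G_J=(\Phi-b,\,Q_J-\tau_J)$ and $Z_J=G_J^{-1}(0)$. The rows of $\nabla G_J$ are independent on $Z_J$. In the same way, choose an infinitesimal $z_*\in\mathbb F^V$ which is a regular value of all the maps

$$Z_J\times\mathbb K^{a+|J|}\to\mathbb K^V,\qquad (z,\lambda)\mapsto z+\nabla G_J(z)^{T}\lambda .$$

The component of $z_1$ in $Z\cap\{Q_j\ge\tau_j\text{ for all }j\}$ is closed and lies in $W$. Let $z$ be a point of this component nearest to $z_*$. It is infinitesimal, since $\|z-z_*\|\le\|z_1-z_*\|$. For $J=\{j:Q_j(z)=\tau_j\}$, it locally minimizes the distance to $z_*$ on $Z_J$. Hence, for some $\lambda$,

$$G_J(z)=0,\qquad z+\nabla G_J(z)^T\lambda=z_* . \tag{2.2}$$

By the choice of $z_*$, this is a nonsingular solution of a square system. It is therefore isolated over the algebraic closure of $\mathbb F$.

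Fix a maximal minor of $\nabla G_J$ which is nonzero at $z$. Where this minor is nonzero, $\lambda$ is determined by $z$. There the second equation in (2.2) is solvable exactly when the $V-a-|J|$ minors obtained by bordering with the row $z-z_*$ vanish. These minors have degree at most $V\Delta$. Together with $G_J=0$ they give $V$ equations over $\mathbb F$ having $z$ as an isolated solution.

By Bézout's inequality [9], the number of isolated solutions is at most the product of the degrees, hence at most $d_0^a\Delta^{|J|}(V\Delta)^{V-a-|J|}$. All conjugates of $z$ over $\mathbb F$ are among them. $\square$

## 3 Calculus of finite order and metric subregularity

Put

$$N(n,d)=(2n+1)^n(3d)^{\lfloor(n+4)^2/4\rfloor}.$$

To prove the upper bound, we magnify the sets along an arc where subregularity fails. Suppose that the limits of the two sets meet in dimension $k$. We show that the arc can be chosen in a family with $k+1$ parameters, subject to conditions of degree about $d^{n-k}$. The resulting exponent is about $k(n-k)\le n^2/4$.

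**Theorem 3.1** *Let $D,E\subset\mathbb R^n$ be sets of degree $d$. If the pair $(D,E)$ is not subregular at $\bar x\in D\cap E$, then it has an obstruction at $\bar x$ of order at most $N(n,d)$.*

**Proof.** Assume $\bar x=0$. For a closed semialgebraic set $A\subset\mathbb R^n$ and an infinitesimal $p\in\mathbb K^n$, put

$$A_p=\{v\in\mathbb R^n:\operatorname{dist}(p+\rho v,A)=o(\rho)\}.$$

This set is closed and semialgebraic. It consists of the finite limits of $(x-p)/\rho$, where $x$ is a point of $A$ over $\mathbb K$. The operation commutes with finite unions, and $A_{p+\rho v}=A_p-v$.

*Step 1: a normal form.* Since subregularity fails, $(0,0)$ lies in the closure of $\{(x,\mu):r(x)<\mu\operatorname{dist}(x,S)\}$. Apply curve selection and use $\operatorname{dist}(x,S)$ as the parameter $\rho$. This gives an infinitesimal $p$ with $0\in(D_p\cap E_p)\setminus S_p$. Choose basic pieces $A$ of $D$ and $B$ of $E$ with $0\in A_p\cap B_p$.

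The nonempty semialgebraic set $(A_p\cap B_p)\setminus S_p$ is relatively open in $A_p\cap B_p$. Near one of its points it is a smooth manifold, of dimension $k$ say. Put $\ell=n-k$. After permuting coordinates, it is locally the graph of a semialgebraic $\Lambda$-Lipschitz map $\varphi:U\to\mathbb R^\ell$, where $U\subset\mathbb R^k$ is a closed ball. Write $v(u)=(u,\varphi(u))$, and let $\delta$ refer to this splitting.

The functions

$$u\mapsto\rho^{-1}\big[\operatorname{dist}(p+\rho v(u),A)+\operatorname{dist}(p+\rho v(u),B)\big]$$

are equi-Lipschitz on $U$ and tend to zero pointwise. Their maximum $\alpha$ is thus infinitesimal. Put $\varepsilon_0=(1+\Lambda)\alpha$ and

$$X=\{u\in U(\mathbb K):\delta(p+\rho v(u),A)\le\varepsilon_0\rho\},$$

where $U(\mathbb K)$ is the extension of $U$.

Every real interior point $u$ of $U$ is infinitesimally close to $X$. Indeed, $A$ contains a point $p+\rho(u',w')$ with $\|(u',w')-v(u)\|\le\alpha$. Then $\|w'-\varphi(u')\|\le\varepsilon_0$, so $u'\in X$.

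Let $R$ be the product of the nonzero polynomials in a quantifier-free description of $X$. Choose a closed ball $U'\subset\operatorname{int}U$ on which $\bar R$ has no zero. By (F3), $R$ has no zero on the convex set $U'(\mathbb K)$. This set meets $X$, so it is contained in $X$. Repeat the argument for $B$ inside $U'$.

Now replace $p$ by $p+\rho v(u_0)$, where $u_0$ is the centre of the resulting ball, translate $\varphi$ accordingly, and shrink the ball. We obtain a real number $c>0$ and a ball $U$ centred at $0$ such that $\varphi(0)=0$, $\|\varphi\|\le c$ on $U$, and the box $\mathcal B=U\times\{\|w\|\le2c\}$ satisfies

$$A_p\cap B_p\cap\mathcal B=\operatorname{Gr}\varphi,\qquad S_p\cap\mathcal B=\emptyset. \tag{3.1}$$

Moreover,

$$\delta(p+\rho v(u),A)\le\varepsilon_0\rho,\qquad\delta(p+\rho v(u),B)\le\varepsilon_0\rho\qquad(u\in U(\mathbb K)). \tag{3.2}$$

We have $\ell\ge1$. Otherwise (3.2) would give $p\in A\cap B\subset S$, contrary to (3.1).

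*Step 2: equations of low degree.* Let $G_A=\sum_i(g_i^+)^2$, where the inequalities $g_i\le0$ define $A$, and define $G_B$ likewise. By the Łojasiewicz inequality [6, Corollary 2.6.7], some power of $\operatorname{dist}(\cdot,A)$ is bounded by a multiple of $G_A$ on the unit ball. So there is a positive integer $L$ such that $\|x\|\le1$ and $G_A(x)\le\rho^L$ imply $\operatorname{dist}(x,A)\le\rho^2$. Take $L$ large enough to work for $B$ too.

For $q=(q',q'')\in\mathbb K^k\times\mathbb K^\ell$ and $y\in\mathbb K^\ell$, put

$$P(q,y)=\|y\|^2+\rho^{-L}\big[G_A(q)+G_B(q+(0,y))\big].$$

Given $b\in\mathbb K^{2\ell}$ with $\|b\|\le\rho^2$, minimize $P(q,y)-\langle b,(q'',y)\rangle$ subject to

$$q'=p',\qquad\|q''-p''\|\le c\rho,\qquad\|y\|\le c\rho .$$

By (3.2) with $u=0$, some feasible point has $P\le4\varepsilon_0^2\rho^2$. The linear term varies by $O(\rho^3)$ on the feasible set, so every minimizer has $P=o(\rho^2)$. Hence $\|y\|$, $\operatorname{dist}(q,A)$ and $\operatorname{dist}(q,B)$ are all $o(\rho)$. The limit of $(q-p)/\rho$ lies in $A_p\cap B_p\cap\mathcal B$ and its first $k$ coordinates vanish. By (3.1), it is $0$.

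The minimizers for all such $b$ form a semialgebraic set. The supremum of $(\|q-p\|+\|y\|)/\rho$ over this set exists in $\mathbb K$ and is smaller than every positive real number. Fix a larger infinitesimal $\varepsilon_1$, put $\varepsilon_2=\varepsilon_0+(1+\Lambda)\varepsilon_1$, and define

$$\mathcal O=\{z=(q,y,\varepsilon)\in\mathbb K^{n+\ell+1}:\ \|q-p\|+\|y\|<\varepsilon_1\rho,\ \ \varepsilon_2<\varepsilon<2\varepsilon_2\}.$$

At a minimizer the two ball constraints are inactive, so $\nabla_{(q'',y)}P=b$. At each point, this gradient agrees with the gradient of one of finitely many polynomials over $\mathbb F$ of degree at most $2d$, according to which inequalities are violated. Regard these gradients as maps of $z$. The images of $\mathcal O$ under them cover the ball $\|b\|\le\rho^2$. By (F1), one of them,

$$\Phi:\mathbb K^{n+\ell+1}\to\mathbb K^{2\ell},$$

has $\Phi(\mathcal O)\cap\mathbb F^{2\ell}$ Zariski dense.

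*Step 3: finitely many tests.* Put $\Delta=(3d)^{\ell+1}$. Let $\mathcal Q$ be the union of the families given by Lemma 2.3 for $A$, $B$ and $S$, and let $\Pi$ be the product of its members. Choose a finite product grid $\mathcal G\subset\operatorname{int}U$ with more than $\deg\Pi$ values in each coordinate. If $k=0$, the grid is a single point.

Call $z=(q,y,\varepsilon)$ *admissible* if, for every $u\in\mathcal G$,

$$\delta(q+\rho v(u),A)\le|\varepsilon|\rho,\quad\ \delta(q+\rho v(u),B)\le|\varepsilon|\rho,\quad\ \delta(q+\rho(u,0),S)>2c\rho. \tag{3.3}$$

Every point of $\mathcal O$ is admissible. To see this, write $q=p+\rho(\xi,\zeta)$ with $\|(\xi,\zeta)\|<\varepsilon_1$. The points $q+\rho v(u)$ and $p+\rho v(u+\xi)$ have the same first $k$ coordinates and are at distance at most $(1+\Lambda)\varepsilon_1\rho$. So (3.2) gives the first two conditions. Failure of the third would produce a point of $S_p\cap\mathcal B$.

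Consider the polynomials in $z$

$$Q(q+\rho v(u),\varepsilon\rho),\qquad Q(q+\rho(u,0),2c\rho)\qquad(Q\in\mathcal Q,\ u\in\mathcal G).$$

They have coefficients in $\mathbb F$ and degree at most $\Delta$. They are nonzero; for the second kind this is because $\rho$ is transcendental over $\mathbb R$. Let $W$ be the set where none of them vanishes. By Lemma 2.3, each condition in (3.3) is locally constant on $W$. Being semialgebraic, it is constant on components.

Apply Lemma 2.4 with $V=n+\ell+1$, $a=2\ell$ and $d_0=2d$. It gives an infinitesimal admissible point $z=(q,y,\varepsilon)\in W$ with

$$[\mathbb F(z):\mathbb F]\le(2d)^{2\ell}\big((2n+1)\Delta\big)^{k+1}\le(2n+1)^n(3d)^{(\ell+1)(k+3)}\le N(n,d).$$

Here we used $k+1\le n$ and $(\ell+1)+(k+3)=n+4$.

*Step 4: the obstruction.* We claim that $v(u)\notin S_q$ for some $u\in\mathcal G$. Suppose not, and consider

$$R_1(\xi)=\Pi(q+\rho(\xi,0),2c\rho),\qquad\xi\in\mathbb K^k .$$

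This polynomial is nonzero because $z\in W$.

For each $u\in\mathcal G$, the set $S$ contains a point $q+\rho(u',w')$ with $(u',w')$ infinitesimally close to $v(u)$. Since $\|w'\|\le2c$, the point $(q+\rho(u',0),2c\rho)$ belongs to $Y(S)$. By (3.3), the point $(q+\rho(u,0),2c\rho)$ does not. Lemma 2.3 gives a zero of $R_1$ on $[u,u']$, and then (F3) gives $\bar R_1(u)=0$. A nonzero polynomial of degree at most $\deg\Pi$ cannot vanish on all of $\mathcal G$. This proves the claim.

Fix such a $u$. By (F2), there is $m\le N(n,d)$ such that $q(t^m)$ and $\varepsilon(t^m)$ are analytic and vanish at $0$. Put

$$\gamma(t)=q(t^m)+t^mv(u).$$

By (3.3), $r(\gamma(t))\le2|\varepsilon(t^m)|\,t^m=O(t^{m+1})$. Since $v(u)\notin S_q$, the quotient $\operatorname{dist}(\gamma(t),S)/t^m$ has a positive, possibly infinite, limit. Thus $\gamma$ is an obstruction of order $m$. $\square$

This yields a converse of [8, Theorem 3.1] for polynomial data.

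**Corollary 3.2** *Let $D\subset\mathbb R^{n_1}$ and $E\subset\mathbb R^{n_2}$ be sets of degree $d$, let $f$ be a polynomial map of degree at most $d$, and let $\bar x\in S$. Put $N=N(n_1+n_2,d)$, or $N=N(n_1,d)$ if $f$ is the identity. The following assertions at $\bar x$ are equivalent:*

*(i) the data are subregular;*

*(ii) the rules $(C_1),\dots,(C_N)$ hold;*

*(iii) the data are subregular with some exponent $\theta>N/(N+1)$.*

**Proof.** Clearly (i) implies (ii) and (iii). It remains to find an obstruction of order at most $N$ when (i) fails. If $f$ is the identity, this is Theorem 3.1.

In general, consider the pair $(D\times E,\operatorname{Gr}f)$, whose members have degree $d$. Near $(\bar x,f(\bar x))$, the sum of the distances from $(x,y)$ to these sets is comparable to $r(x)+\|y-f(x)\|$. The distance to their intersection is comparable to $\operatorname{dist}(x,S)+\|y-f(x)\|$. So the pair is not subregular. The $x$-component of the obstruction from Theorem 3.1 is then an obstruction of the same order for the original data. $\square$

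## 4 Sharpness for tangent sets and for derivatives

We now show that the coefficient $1/4$ cannot be lowered, even if one set is a half-space and the other is basic.

**Theorem 4.1** *Let $n\ge7$ and $M=d^{\lfloor(n-5)^2/4\rfloor}$. There are a compact basic set $D\subset\mathbb R^n$ of degree $d$, given by $O(n)$ inequalities, and a closed half-space $E$, with $0\in D\cap E$, such that:*

*(i) the pair is subregular at every point of $D\cap E$ other than $0$;*

*(ii) at $0$, the rule $(C_m)$ holds for every $m<M$, and the pair is subregular with exponent $M/(M+1)$;*

*(iii) there is an obstruction of order $M$ at $0$. In particular, the pair is not subregular there.*

**Proof.** Put $h=\lfloor(n-5)/2\rfloor$, $k=n-4-h$ and $b=d^h$. Then $h\ge1$, $k\ge2$ and $b^{k-1}=M$. Write points of $\mathbb R^n$ as $x=(u,y)$, where

$$u=(u_1,\dots,u_k),\qquad y=(\eta,s_1,s_2,w_0,\dots,w_h).$$

Let $U=\{u:0\le u_1\le\dots\le u_k\le1\}$. Define $D$ by the conditions

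$$u\in U,\quad\eta=u_1u_k,\quad0\le s_1\le(k-1)\eta,\quad0\le s_2\le k^2\eta,\quad0\le w_i\le\eta\ \ (0\le i\le h), \tag{4.1}$$

$$\eta s_2=s_1^2,\qquad(s_1-(j-1)\eta)(s_1-j\eta)\ge0\quad(1\le j<k), \tag{4.2}$$

$$\eta^{d-1}w_i=w_{i-1}^d\quad(1\le i\le h), \tag{4.3}$$

$$\max\{\eta u_{j+1}-w_0,\ w_h-\eta u_j\}\le s_2-2js_1+j^2\eta\quad(1\le j<k). \tag{4.4}$$

Each equation, and each condition (4.4), is a pair of polynomial inequalities. All degrees are at most $d$. Put $E=\{s_1\ge\eta\}$. Below, $C$ denotes constants depending only on $n$ and $d$. By (4.1), $D$ is compact and $\|y\|\le C\eta$ on $D$.

We first describe the points of $D$ over a given $u\in U$. If $u_1=0$, the only one is $(u,0)$, and it lies in $E$. If $u_1>0$, then $\eta>0$, and (4.1)–(4.3) say that

$$s_1=\sigma\eta,\qquad s_2=\sigma^2\eta,\qquad w_i=\omega^{d^i}\eta$$

for some $\sigma\in\{0,\dots,k-1\}$ and $\omega\in[0,1]$. Conditions (4.4) become

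$$\max\{u_{j+1}-\omega,\ \omega^b-u_j\}\le(\sigma-j)^2 .$$

These are automatic for $j\ne\sigma$. Thus $\sigma=0$ is always possible, while $\sigma=j\ge1$ is possible exactly when $u_{j+1}^b\le u_j$. The point lies in $E$ exactly when $\sigma\ge1$. Consequently, the projection of $S=D\cap E$ to the $u$-space is $U\setminus\Omega$, where

$$\Omega=\{u\in\mathbb R^k:\ 0<u_j<u_{j+1}^{\,b}\ \text{ for }1\le j<k\}.$$

Let $x=(u,y)\in D\setminus E$. Then $s_1=0$, so $\operatorname{dist}(x,E)=\eta/\sqrt2$. Since $((0,u_2,\dots,u_k),0)\in S$ and $\eta\le u_1$, we have

$$\operatorname{dist}(x,S)\le Cu_1. \tag{4.5}$$

(i) By (4.5), $u_k\operatorname{dist}(x,S)\le C\operatorname{dist}(x,E)$ on $D$. The origin is the only point of $D$ with $u_k=0$. Near any other point of $S$ we therefore have $\operatorname{dist}(x,S)\le\mu\operatorname{dist}(x,E)$ for $x\in D$, with some $\mu$. Passing from an arbitrary $x$ to a nearest point of $D$ gives subregularity.

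(ii) Let again $x\in D\setminus E$. If $u\notin\Omega$, then $S$ has a point over $u$, so $\operatorname{dist}(x,S)\le C\eta$. If $u\in\Omega$, then $u_1<u_k^M$. In this case $u_1\le\|x\|^M$ and $u_1^{M+1}\le\eta^M$, and we use (4.5).

For an arbitrary $x$, a nearest point $x'\in D$ satisfies $\|x'\|\le2\|x\|$ and $\operatorname{dist}(x',E)\le r(x)$. Therefore

$$\operatorname{dist}(x,S)\le C\,r(x)+C\min\big\{\|x\|^M,\ r(x)^{M/(M+1)}\big\}.$$

Both assertions of (ii) follow.

(iii) Put $u_k(t)=t$, $u_j(t)=\tfrac12u_{j+1}(t)^b$ for $j<k$, and $\gamma(t)=(u(t),0)$. For $0<t\le1$ we have $u(t)\in U$, and $u_1(t)$ is a positive multiple of $t^M$. The point $\gamma(t)$ lies in $E$. Changing its coordinate $\eta$ to $tu_1(t)$ gives a point of $D$, with $\sigma=\omega=0$. So $r(\gamma(t))=O(t^{M+1})$.

Choose $\beta\in(0,1)$ with $1+\beta<2(1-\beta)^b$. If $\|u'-u(t)\|\le\beta u_1(t)$, then every ratio $u_j'/u_j(t)$ lies in $[1-\beta,1+\beta]$. Hence

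$$0<u_j'\le\frac{1+\beta}{2(1-\beta)^b}\,(u_{j+1}')^b<(u_{j+1}')^b\qquad(1\le j<k),$$

that is, $u'\in\Omega$. No point of $S$ lies over $\Omega$, so $\operatorname{dist}(\gamma(t),S)\ge\beta u_1(t)$. $\square$

Let $\kappa(n,d)$ be the least integer such that $(C_1),\dots,(C_{\kappa(n,d)})$ at a point imply subregularity there, for every pair of sets of degree $d$ in $\mathbb R^n$. Theorems 3.1 and 4.1 give the following.

**Corollary 4.2** *The bounds (1.1) hold for $n\ge7$ and $d\ge2$. In this range $\kappa(n,d)=d^{\Theta(n^2)}$, with absolute constants, and*

$$\Big\lfloor\frac{(n-5)^2}4\Big\rfloor\le\liminf_{d\to\infty}\frac{\log\kappa(n,d)}{\log d}\le\limsup_{d\to\infty}\frac{\log\kappa(n,d)}{\log d}\le\Big\lfloor\frac{(n+4)^2}4\Big\rfloor .$$

The lower bound carries over to the sum rule of [8, Theorem 3.7], already for maps of one real variable.

**Example 4.3** Take $D,E$ from Theorem 4.1 and choose linear coordinates $(\xi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ with $\xi=s_1-\eta$. Define $F_1,F_2:\mathbb R\rightrightarrows\mathbb R^{n-1}$ by

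$$\operatorname{Gr}F_1=D,\qquad\operatorname{Gr}F_2=[0,\infty)\times\{0\}.$$

Then $\operatorname{Gr}(F_1+F_2)=S$. Define the derivatives of order $m$ through the tangent sets $T^m$ of the graphs. Take directions $(\xi_i,\zeta_i)$ for $F_1$ and $(\xi_i,0)$ for $F_2$; for directions with a nonzero second component, the derivative of $F_2$ is empty. The sum of the two derivatives has graph $T^m(D,\cdot)\cap T^m(E,\cdot)$.

Hence the sum of the derivatives is contained in the derivative of the sum at every point and for every order $m<M$. The inclusion fails at the origin for $m=M$. The subregularity hypothesis of [8, Theorem 3.7] also fails there: applied to the points $(\xi,\zeta,\xi^+,0)$, it would make $(D,E)$ subregular at $0$.

## 5 Calculus for systems of inequalities

The quadratic exponent comes from measuring distances to singular sets. It disappears for a system $f_i(x)\le0$, that is, when $D=\mathbb R^n$ and $E$ is the nonpositive orthant. In this case $r$ is comparable to $\max_if_i^+$, and we use the latter as $r$. The first part of the next proof is the argument behind the calmness criteria of Klatte and Kummer [11].

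**Theorem 5.1** *Let $n\ge2$, and consider finite systems of polynomial inequalities of degree at most $d$ in $\mathbb R^n$.*

*(i) A system which is not subregular at a solution has an obstruction there of order less than $(nd)^n$.*

*(ii) Put $L=(d-1)d^{n-1}$. Some system satisfies $(C_m)$ at $0$ for all $m<L$ and has an obstruction of order $L$ there.*

**Proof.** (i) Let the solution be $0$. Choose $x_\nu\to0$ with $\operatorname{dist}(x_\nu,S)>\nu r(x_\nu)$, and let $y_\nu$ minimize $r+\nu^{-1}\|\cdot-x_\nu\|$. Then $\|y_\nu-x_\nu\|<\operatorname{dist}(x_\nu,S)$, so $y_\nu\to0$ and $r(y_\nu)>0$.

Along a subsequence, $J=\{j:f_j(y_\nu)=r(y_\nu)\}$ is constant. By optimality, the convex hull of the gradients $\nabla f_j(y_\nu)$, $j\in J$, is within $1/\nu$ of the origin. Hence some convex combination $g$ of the $f_j$, $j\in J$, has $\nabla g(0)=0$.

Curve selection, with $r$ as the parameter, gives an infinitesimal $p$ with $f_j(p)=r(p)=\rho$ for $j\in J$. On a small ball $\mathcal O\subset\mathbb K^n$ around $p$ we have $f_j>\rho/2$ for $j\in J$ and $f_i<2\rho$ for all $i$. Apply Lemma 2.4 with $a=0$ to the polynomials $f_j-\rho/2$ and $f_i-2\rho$, and then use (F2). We obtain $e\le(nd)^n$ and an analytic arc $\gamma$ with

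$$\gamma(0)=0,\qquad g(\gamma(t))>t^e/2,\qquad r(\gamma(t))<2t^e .$$

Let $\pi(t)$ be a point of $S$ nearest to $\gamma(t)$. Both points are $O(t)$ and $\nabla g(0)=0$, so

$$t^e/2<g(\gamma(t))-g(\pi(t))\le Ct\operatorname{dist}(\gamma(t),S).$$

It follows that $e\ge2$ and that $\gamma$ is an obstruction of order $e-1$.

(ii) Put $s=x_2-x_1^{d-1}$ and $y_i=x_i-x_{i-1}^d$ for $3\le i\le n$. Then $(x_1,s,y)$ are polynomial coordinates with polynomial inverse. Consider the system

$$y=0,\qquad x_1\ge0,\qquad x_1s\ge0,\qquad s+x_n^d\ge0 .$$

With $b=d^{n-1}\ge2$, we have $x_n^d=(s+x_1^{d-1})^b+O(\|y\|)$ near $0$. Considering the cases $x_1>0$ and $x_1=0$ shows that $S=\{y=0,\ x_1\ge0,\ s\ge0\}$ near $0$.

If $s<0$, the last constraint gives $|s|\le C(r(x)+|s|^b+|x_1|^L)$. Near $0$ the term $|s|^b$ can be absorbed into the left side. Thus $\operatorname{dist}(x,S)\le C(r(x)+\|x\|^L)$, which proves $(C_m)$ for $m<L$.

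On the arc $x_1=t$, $s=-t^L/2$, $y=0$, only the constraint $x_1s\ge0$ is violated for small $t>0$. There $r=t^{L+1}/2$, while the distance to $S$ is at least a positive multiple of $t^L$. $\square$

## 6 Concluding remarks

For semialgebraic data of given dimension and degree, any hypothesis which yields the tangent calculus up to a fixed finite order already implies the metric subregularity used in [8]. For fixed $n$ and large $d$, this order is $\Theta(d^n)$ for systems of inequalities and $d^{n^2/4+O(n)}$ for pairs of sets. For pairs, the gap between the exponent $1$ and the Hölder exponents attainable without subregularity is correspondingly $d^{-n^2/4+O(n)}$.

We have not determined the linear term in these exponents. For bounded $d$, the factor $3$ in the upper bound also leaves the coefficient of $n^2$ undetermined. Finally, the set $D$ of Theorem 4.1 is not convex, and we do not know the required order for convex pairs.

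## References

[1] J.-P. Aubin, H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.

[2] S. Barone, S. Basu, Refined bounds on the number of connected components of sign conditions on a variety, *Discrete Comput. Geom.* 47 (2012).

[3] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] S. Basu, M.-F. Roy, Quantitative curve selection lemma, arXiv:1803.00505.

[5] H. H. Bauschke, J. M. Borwein, P. Tseng, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, *J. Convex Anal.* 7 (2000).

[6] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[7] J. H. Davenport, J. Heintz, Real quantifier elimination is doubly exponential, *J. Symbolic Comput.* 5 (1988).

[8] M. Durea, R. Strugariu, Calculus of tangent sets and derivatives of set valued maps under metric subregularity conditions, arXiv:1107.0203.

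[9] W. Fulton, *Intersection Theory*, Springer, 1984.

[10] H. Gfrerer, J. J. Ye, J. Zhou, Second-order optimality conditions for non-convex set-constrained optimization problems, arXiv:1911.04076.

[11] D. Klatte, B. Kummer, Optimization methods and stability of inclusions in Banach spaces, *Math. Program.* 117 (2009).

[12] J. Kollár, An effective Łojasiewicz inequality for real polynomials, arXiv:math/9904161.

[13] K. Kurdyka, S. Spodzieja, Separation of real algebraic sets and the Łojasiewicz exponent, *Proc. Amer. Math. Soc.* 142 (2014).

[14] M. Lejeune-Jalabert, B. Teissier, Clôture intégrale des idéaux et équisingularité, *Ann. Fac. Sci. Toulouse Math.* 17 (2008).

[15] W. Li, Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities, *SIAM J. Optim.* 7 (1997).

[16] A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi, Parabolic regularity in geometric variational analysis, arXiv:1909.00241.
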